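\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\Ob}{\overline\Omega}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\avg}{avg}

\title{Lipschitz continuity of solutions and multipliers to elliptic optimal control problems with convex mixed constraints: dimension nine is critical for the distributed constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a semilinear elliptic optimal control problem with smooth data in a domain of $\R^N$. The distributed control $u$ and the Neumann control $v$ belong to $L^2$, have quadratic cost, and satisfy mixed constraints $u\ge b_1(x,y)$, $v\ge b_2(x,y)$. The reaction terms obtained by eliminating the controls are assumed to be convex for large $y$, to have a lower bound of linear growth, and to depend regularly on $x$. They may increase arbitrarily fast. We prove that every local minimizer is Lipschitz continuous and has Lipschitz continuous Fritz John multipliers if $N\le5$, and also if $N\le 9$ and $b_2$ grows at most linearly. The bound $9$ is sharp: for each $N\ge10$ there is a strictly convex problem in this class, with constant $b_2$ and a Slater point, whose optimal state and distributed control are unbounded. The proof uses the adjoint state to compare optimal states with stable solutions of Gelfand-type equations.
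\end{abstract}

\section{Introduction}

Throughout, $\Omega\subset\R^N$, $N\ge2$, is a bounded domain with smooth boundary $\Gamma$. Our problem is to choose $(u,v)\in L^2(\Omega)\times L^2(\Gamma)$, with state $y\in H^1(\Omega)$, so as to minimize
\begin{equation}\label{P1}\tag{P.1}
J(y,u,v)=\int_\Omega\Big(L_1(x,y)+\frac{\lambda_1}2u^2\Big)dx+\int_\Gamma\Big(L_2(x,y)+\frac{\lambda_2}2v^2\Big)d\sigma
\end{equation}
subject to
\begin{gather}
Ay+f(x,y)=u\ \text{ in }\Omega,\qquad \partial_{\nu_A}y=v\ \text{ on }\Gamma,\label{P2}\tag{P.2}\\
u\ge b_1(x,y)\ \text{ a.e. in }\Omega,\qquad v\ge b_2(x,y)\ \text{ a.e. on }\Gamma.\label{P3}\tag{P.3}
\end{gather}
We call this problem (P). Here $\lambda_1,\lambda_2>0$, $A$ is an elliptic operator with conormal derivative $\partial_{\nu_A}$, and $f$ is nondecreasing in $y$. With the \emph{reaction terms}
\[
F_1:=b_1-f,\qquad F_2:=b_2,
\]
the constraints read $Ay\ge F_1(x,y)$ and $\partial_{\nu_A}y\ge F_2(x,y)$.

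Multipliers of pure state constraints are in general measures \cite{Casas}. Mixed constraints are attractive because their multipliers, and the optimal controls, are expected to be Lipschitz continuous. We ask when this expectation is correct for the quadratic cost in its natural control space.

We first recall what is known. Tr\"oltzsch \cite{T05} and R\"osch and Tr\"oltzsch \cite{RT06} obtained multipliers in $L^2$ and in $L^\infty$ for bottleneck constraints. Lipschitz continuity for general mixed constraints and controls in $L^\infty$ was proved in \cite{RT07}. Simultaneous distributed and boundary controls were treated in \cite{GTS,Kien}, and then by Nhu, Tuan, Giang and Huong \cite{NTGH}, whose paper is our starting point. They consider constraints $g_1(x,y)+\zeta_1(u)\le0$ and $g_2(x,y)+\zeta_2(v)\le0$ with $|\zeta_i'|$ bounded away from zero. For decreasing $\zeta_i$ this is \eqref{P3} with $b_i=\zeta_i^{-1}(-g_i)$, and the case of two increasing $\zeta_i$ follows by a change of signs. Their Lipschitz theorem rests on two hypotheses. First, the cost is regularized by terms $|u|^p$ and $|v|^q$ with $p>N/2$ and $q>N-1$, which makes every state bounded. This excludes the quadratic cost already for $N=3$. Second, they impose a sign condition, which in our notation is
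\begin{equation}\label{sign}
\partial_yF_1\le0,\qquad \partial_yF_2\le0 .
\end{equation}
For problems without constraints, Casas and Wachsmuth \cite{CW} showed that no regularization is needed: local minimizers in $L^2$ are bounded in every dimension.

Our aim is to drop both the regularization and \eqref{sign}, and we find that the answer then depends on the dimension. We assume that the $F_i$ are convex for large $y$, have a lower bound of linear growth, and depend regularly on $x$. We also assume that the $\partial_yL_i$ grow at most linearly, and that either $\partial_yf$ is bounded for $y\ge0$ or $F_1\to+\infty$; see (A1)--(A4) below. Theorem~\ref{main} states that every local minimizer is Lipschitz continuous, with Lipschitz continuous Fritz John multipliers, in each of the following cases:
\begin{itemize}
\item[(i)] $N\le5$;
\item[(ii)] $N\le9$ and $F_2$ grows at most linearly as $y\to+\infty$;
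\item[(iii)] $F_1$ and $F_2$ grow at most linearly as $y\to+\infty$.
\end{itemize}
The multipliers can be taken in qualified form except in one explicitly described resonant situation. Theorem~\ref{counter} shows that (ii) fails for every $N\ge10$, even for a strictly convex problem with a Slater point. We do not decide the case $6\le N\le9$ with superlinear $F_2$. Reaction terms that tend to $-\infty$ superlinearly, and constraints of opposite orientations, are allowed in \cite{NTGH} but not here.

The number $9$ comes from the theory of stable solutions of $-\Delta w=F(w)$. For $F\ge0$, Cabr\'e, Figalli, Ros-Oton and Serra \cite{CFRS} proved an interior H\"older estimate for such solutions when $N\le9$, whereas $-2\log|x|$ is a stable solution for an exponential $F$ when $N\ge10$ \cite{JL,BV}. See \cite{Cabre} for a quantitative proof, \cite{Erneta} for variable coefficients, and \cite{Peng} for nonlinearities with a linear lower bound. Cabr\'e and Sanz-Perela \cite{CS} treated harmonic functions with a convex reaction on a flat boundary for $N\le5$; see also \cite{Xiao} for recent work on equations of fractional order.

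These results do not apply directly to (P). An optimal state solves the reaction equation only on an unknown active set, it is not assumed to be stable, and the two reactions act together. Our main observation is that the adjoint state, shifted by a constant, is a positive supersolution of the linearized reaction equation up to a bounded potential. This forces the optimal state to stay close, at every small scale, to a stable solution of an autonomous problem. We prove the estimate needed for that problem in full. The radial test function in Lemma~\ref{radial}, and the idea of controlling a supersolution by its radial derivative, are taken from \cite{CFRS,Cabre}. Those papers obtain the energy bound from second derivatives. We use instead a level set argument (Lemma~\ref{energy}) that treats the two reactions alike.

Section~\ref{sec2} contains the assumptions, the existence of solutions, and optimality conditions for truncated problems. Lipschitz continuity is proved in Section~\ref{sec3}, and the counterexample is given in Section~\ref{sec4}.

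\paragraph{Notation.}
Let $m$ be the measure $dx+d\sigma$ on $\Ob$. A pair of functions, one on $\Omega$ and one on $\Gamma$, is regarded as a single function on $(\Ob,m)$. Thus we write $z=(u,v)$, $\lambda=(\lambda_1,\lambda_2)$, and likewise $L$, $b$, $F$. We put $f=0$ on $\Gamma$, so that $F=b-f$. Functions in $H^1(\Omega)$ are identified with their traces on $\Gamma$. The norm of $L^2(m)$ is $\|\cdot\|$, a subscript $y$ denotes the derivative in the state variable, $t^\pm=\max\{\pm t,0\}$, and $\avg_D$ is the Lebesgue mean over $D$. The argument $x$ is often omitted. Constants $C$ may change from line to line.

\section{Assumptions, existence of solutions, and optimality conditions for truncated problems}\label{sec2}

\subsection{Assumptions and linear estimates}

We suppose that the following hold with constants $C_0,t_0\ge1$ and $\kappa_0\ge0$.
\begin{itemize}
\item[(A1)] $\Gamma$ is of class $C^\infty$ and $Ay=-\dv(a\nabla y)+a_0y$. The matrix $a\in C^\infty(\Ob)$ is symmetric and positive definite, and $0\le a_0\in L^\infty(\Omega)$ is not the zero function.
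\item[(A2)] $L_1,f,b_1\in C^2(\Ob\times\R)$ and $L_2,b_2\in C^2(\Gamma\times\R)$. Moreover $f(x,0)=0$, $f_y\ge0$, $L\ge0$ and $|L_y(x,t)|\le C_0(1+|t|)$.
\item[(A3)] $F_i(x,t)\ge-C_0(1+|t|)$ for $t\le0$, and $F_i(x,\cdot)$ is convex on $[t_0,\infty)$. Either $f_y$ is bounded on $\Ob\times[0,\infty)$, or $F_1(x,t)\to+\infty$ as $t\to+\infty$, uniformly in $x$.
\item[(A4)] For $t\ge t_0$ and all $x,x'$ in $\Ob$ (if $i=1$) or in $\Gamma$ (if $i=2$),
\[
F_i(x',t)\le F_i\big(x,(1+\kappa_0|x-x'|)t\big)+C_0t .
\]
\end{itemize}
In the second alternative of (A3) we enlarge $t_0$ so that $F_1\ge0$ and $F_{1y}\ge0$ for $t\ge t_0$. Condition (A4) is automatic if $F_i$ does not depend on $x$. It also holds for $F_i=c_1(x)\Phi(c_2(x)t-c_3(x))+c_4(x)$, where the $c_j$ are smooth, $c_1,c_2>0$, and $\Phi\ge0$ is convex and nondecreasing. This follows from $(1+\delta)\Phi(s)\le\Phi((1+\delta)s)+\delta\Phi(0)$.

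Put $\fa(y,\xi)=\int a\nabla y\cdot\nabla\xi\,dx$. We use two standard facts about the problem $Ay=z_1$, $\partial_{\nu_A}y=z_2$, for $2\le s<\infty$; see \cite[Lem.~2.4]{CM} and \cite[Chap.~2]{Grisvard}.
\begin{itemize}
\item[(E1)] The solution operator is bounded from $L^s(m)$ to $W^{1,Ns/(N-1)}(\Omega)$.
\item[(E2)] If $z_1\in L^s(\Omega)$ and $z_2$ is the trace of a function in $W^{1,s}(\Omega)$, then $y\in W^{2,s}(\Omega)$.
\end{itemize}

In local coordinates, $D_r$ denotes either the ball $B_r$ or the half-ball $B_r\cap\{x_N>0\}$. Its flat boundary is $\Sigma_r$, which is empty for the ball. We set $X_r=\{\xi\in H^1(D_r):\xi=0\text{ on }\partial B_r\}$. We keep the letters $a,\fa,m$ for the transformed objects, so that $dm=m_1\,dx+m_2\,dx'$ with smooth positive weights on $D_r$ and $\Sigma_r$. Suppose that $r\le1$, $K\ge0$ and
\[
\fa(w,\xi)+K\int w\xi\,dm\ge0\qquad\text{for }0\le\xi\in X_{4r}.
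\]
The boundary integral equals $-\int m_2(x')\partial_N(w\xi)\,dx$. Hence the even extension of $w$ is a supersolution of a divergence form equation with bounded coefficients in $B_{4r}$, and the De Giorgi--Moser theory applies up to $\Sigma_{4r}$; see \cite[Chap.~8]{GT} and \cite[Chap.~4]{HL}. In particular we have the weak Harnack inequality
\begin{equation}\label{harnack}
\avg_{D_r}w\le C\inf_{D_r}w\qquad\text{if }w\ge0\text{ in }D_{4r}.
\end{equation}

\subsection{Existence of optimal solutions}

A pair $(y,z)\in H^1(\Omega)\times L^2(m)$ is \emph{admissible} if $f(y)\in L^1(\Omega)$, $z\ge b(y)$ holds $m$-a.e., and
\begin{equation}\label{weak}
\fa(y,\xi)+\int_\Omega a_0y\xi\,dx=\int(z-f(y))\xi\,dm\qquad\text{for }\xi\in H^1(\Omega)\cap L^\infty(\Omega).
\end{equation}
An admissible pair $(\bar y,\bar z)$ is a \emph{local minimizer} if, for some $\bar r\in(0,1]$, it minimizes $J$ among the admissible pairs with $\|z-\bar z\|\le\bar r$.

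\begin{lemma}\label{lower}
If $(y,z)$ is admissible and $\|z\|\le R$, then
\[
\|y\|_{H^1(\Omega)}+\|f(y)\|\le C_R,\qquad y\ge-t_R,
\]
where $t_R>0$ depends only on $\Omega,A,C_0,R$. If there is an admissible pair, then (P) has a global minimizer.
\end{lemma}

\begin{proof}
Testing \eqref{weak} with truncations of $y$ and using $f(t)t\ge0$ gives $\|y\|_{H^1}\le CR$. Where $y<0$ we have $z-f(y)\ge F(y)\ge-C_0(1+y^-)$. Moser iteration for $y^-$ therefore gives $y^-\le C(1+\|y\|_{H^1})$. So $f(y)$ is bounded where $y\le t_0$. Where $y>t_0$, (A3) gives either $0\le f(y)\le Cy$ or $0\le f(y)\le b_1(y)\le u$. This proves the estimates.

Now let $(y_n,z_n)$ be admissible with $\|z_n\|\le R$. Along a subsequence, $z_n\rightharpoonup z$ in $L^2(m)$, $y_n\rightharpoonup y$ in $H^1(\Omega)$, and $y_n\to y$ in $L^2(m)$ and $m$-a.e. Then $f(y_n)\rightharpoonup f(y)$ in $L^2$, so \eqref{weak} passes to the limit. By Egorov's theorem $b(y_n)\to b(y)$ uniformly outside sets of arbitrarily small measure, and hence $z\ge b(y)$. Finally $J(y,z)\le\liminf J(y_n,z_n)$. Since $L\ge0$, this argument applies to a minimizing sequence.
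\end{proof}

\subsection{Truncated problems}

The map $z\mapsto b(y)$ need not take values in $L^2(m)$, so a multiplier rule cannot be applied to (P) directly. As in \cite{CW}, we approximate a given local minimizer by solutions of localized problems. We truncate the slopes of the nonlinearities, since a bound on the controls could destroy feasibility.

Fix a local minimizer $(\bar y,\bar z)$ with radius $\bar r$, and let $R=\|\bar z\|+1$. Choose a smooth function $\tau$ that is constant near $-\infty$, with $0\le\tau'\le1$ and $\tau(t)=t$ for $t\ge-t_R$. Consider integers $k$ larger than the supremum of $|f_y|+|F_y|$ over $\inf\tau\le t\le(1+\kappa_0\operatorname{diam}\Omega)t_0$, and define
\[
f^k(x,t)=\int_0^{\tau(t)}\!\min\{f_y(x,s),k\}\,ds,\qquad
F^k(x,t)=F(x,0)+\int_0^{\tau(t)}\!\min\{F_y(x,s),k\}\,ds,
\]
and $b^k=F^k+f^k$. These functions have bounded continuous derivatives in $t$. For $t\le t_0$ they are the original functions evaluated at $\tau(t)$. For $t\ge-t_R$ we have $F^k\le F$ and $|f^k|\le|f|$. On any bounded part of $[-t_R,\infty)$ they coincide with the original functions once $k$ is large. The proof of Lemma~\ref{lower} applies to the data $(f^k,b^k)$, with the same $t_R$ and with $C_R$ independent of $k$.

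\begin{lemma}\label{trunc}
There is $C$, independent of $k$, such that for $M\ge1$ and $-t_R\le t\le M$,
\begin{equation}\label{tr1}
F^k_y\ge-C,\quad F^k\ge-CM,\quad f^k\ge-C,\quad (F^k_y)^-(b^k)^++f^k_y\,(b^k)^-\le CM .
\end{equation}
If $t_0\le t\le M$, then
\begin{equation}\label{tr2}
F_i^k(x',t)\le F_i^k\big(x,(1+\kappa_0|x-x'|)t\big)+C_0M .
\end{equation}
\end{lemma}

\begin{proof}
For $t\le t_0$, \eqref{tr1} follows from continuity. Let $t>t_0$. Then $f^k\ge0$, and convexity gives the first two inequalities. Convexity also shows that $F^k(x,t)\le F(x,t_0)\le C$ whenever $F^k_y(x,t)<0$. On $\Gamma$, and in $\Omega$ under the first alternative of (A3), we have $0\le f^k_y\le C$ and $0\le f^k\le CM$, so the last inequality follows. Under the second alternative $F^k_{1y}\ge0$ and $b_1^k\ge0$, so its left-hand side vanishes in $\Omega$.

For $t\ge t_0$, convexity gives $F_i^k(x,t)=\min_{t_0\le s\le t}\{F_i(x,s)+k(t-s)\}$. Put $\varrho=1+\kappa_0|x-x'|$. By the choice of $k$, the minimum for $F_i^k(x,\varrho t)$ is attained at some $s\in[\varrho t_0,\varrho t]$. By (A4),
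\[
F_i^k(x',t)\le F_i(x',s/\varrho)+k(t-s/\varrho)\le F_i(x,s)+k(\varrho t-s)+C_0M,
\]
which is \eqref{tr2}.
\end{proof}

Let $\vartheta(t)=\sqrt{1+t^2}-1$. Problem (P$_k$) is to minimize
\[
\tilde J(y,z)=J(y,z)+\int_\Omega\vartheta(y-\bar y)\,dx
\]
over the pairs that are admissible for $(f^k,b^k)$ and satisfy $\|z-\bar z\|\le\bar r$.

\begin{lemma}\label{conv}
For large $k$, (P$_k$) has a solution $(y_k,z_k)$, and $z_k\to\bar z$ in $L^2(m)$ and $y_k\rightharpoonup\bar y$ in $H^1(\Omega)$.
\end{lemma}

\begin{proof}
Put $\bar z_k=\bar z-f(\bar y)+f^k(\bar y)$. Since $F^k(\bar y)\le F(\bar y)$, the pair $(\bar y,\bar z_k)$ is admissible for $(f^k,b^k)$. By dominated convergence $\bar z_k\to\bar z$. Thus (P$_k$) is feasible for large $k$, and it has a solution as in Lemma~\ref{lower}. The argument of that lemma also shows that any weak limit $(y,z)$ of a subsequence of $(y_k,z_k)$ is admissible for (P). Along this subsequence,
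\[
\tilde J(y,z)\le\liminf\tilde J(y_k,z_k)\le\limsup\tilde J(y_k,z_k)\le\lim J(\bar y,\bar z_k)=J(\bar y,\bar z)\le J(y,z).
\]
Hence $y=\bar y$, and $z=\bar z$ by \eqref{weak}. It also follows that $\int\lambda z_k^2\,dm\to\int\lambda\bar z^2\,dm$, so the controls converge strongly.
\end{proof}

\subsection{Optimality conditions for (P$_k$)}

\begin{proposition}\label{FJ}
Let $k$ be large, evaluate all nonlinearities at $(x,y_k(x))$, and put $g=L_y+\mathbf 1_\Omega\,\vartheta'(y_k-\bar y)$. There are $\alpha\in\{0,1\}$, $\phi\in H^1(\Omega)$ and $e\in L^2(m)$, with $(\alpha,e)\ne0$, such that
\begin{gather}
\fa(\phi,\xi)+\int_\Omega(a_0+f^k_y)\phi\xi\,dx=\int(\alpha g+b^k_ye)\xi\,dm\qquad\text{for }\xi\in H^1(\Omega),\label{adj}\\
e=\alpha\lambda z_k+\phi\ge0,\qquad e\,(z_k-b^k)=0 .\label{stat}
\end{gather}
Moreover $y_k,\phi\in W^{1,s}(\Omega)$ for all $s<\infty$, and
\begin{equation}\label{proj}
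e=(\alpha\lambda b^k+\phi)^+,\qquad
z_k=\begin{cases}\max\{b^k,-\phi/\lambda\}&\text{if }\alpha=1,\\ b^k&\text{if }\alpha=0.\end{cases}
\end{equation}
If $\alpha=0$, then $\phi>0$ on $\Ob$, $A\phi=F^k_{1y}\phi$ and $\partial_{\nu_A}\phi=F^k_{2y}\phi$.
\end{proposition}

\begin{proof}
Write $Z=L^2(m)$, and let $Z_+$ be its nonnegative cone. The space $H^1(\Omega)$ embeds compactly in $L^s(m)$ for some $s>2$, and $f^k,b^k$ define $C^1$ maps from $L^s(m)$ to $Z$. By the implicit function theorem, the truncated control-to-state map $S:Z\to H^1(\Omega)$ is $C^1$. So are $j(z)=\tilde J(S(z),z)$ and $G(z)=z-b^k(S(z))$. By Lemma~\ref{conv}, $z_k$ is a local minimizer of $j$ subject to $G(z)\in Z_+$.

Consider the convex cone $G'(z_k)Z-\operatorname{cone}(Z_+-G(z_k))$. If it equals $Z$, the multiplier rule of \cite{ZK} gives $e\in Z_+$ with $\langle e,G(z_k)\rangle=0$ and $\alpha j'(z_k)=G'(z_k)^*e$, where $\alpha=1$. Suppose it does not equal $Z$. Since $G'(z_k)$ is a compact perturbation of the identity, its range is closed and has finite codimension. The image of the cone in the quotient by this range is a proper convex cone, so it lies in a half-space. This gives $e\ne0$ satisfying the same relations with $\alpha=0$. Defining $\phi$ by \eqref{adj}, we obtain \eqref{stat}.

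If $\alpha=1$, then \eqref{stat} is equivalent to \eqref{proj}. If $\alpha=0$, then $\phi=e$ is a nonnegative, nonzero solution of the stated linear problem. It is continuous by repeated use of (E1), and positive on $\Ob$ by \eqref{harnack} and connectedness. Thus $z_k=b^k$, and \eqref{proj} holds again. In both cases $|z_k|+|e|\le C_k(1+|y_k|+|\phi|)$. Repeated application of (E1) to the state and adjoint equations now gives $y_k,\phi\in W^{1,s}(\Omega)$ for every $s<\infty$.
\end{proof}

\section{Lipschitz continuity of local minimizers and their multipliers}\label{sec3}

We say that $F_i$ \emph{grows at most linearly} if $F_i(x,t)\le C(1+t)$ for $t\ge0$.

\begin{theorem}\label{main}
Assume (A1)--(A4) and one of the following:
\begin{itemize}
\item[(i)] $N\le5$;
\item[(ii)] $N\le9$ and $F_2$ grows at most linearly;
\item[(iii)] $F_1$ and $F_2$ grow at most linearly.
\end{itemize}
Let $(\bar y,\bar u,\bar v)$ be a local minimizer of (P). Then there are $\alpha\in\{0,1\}$ and functions $\phi$, $e_1\ge0$, $e_2\ge0$, with $(\alpha,e_1,e_2)\neq0$, such that
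\begin{gather*}
A\phi+f_y(\bar y)\phi=\alpha L_{1y}(\bar y)+b_{1y}(\bar y)e_1\ \text{ in }\Omega,\qquad
\partial_{\nu_A}\phi=\alpha L_{2y}(\bar y)+b_{2y}(\bar y)e_2\ \text{ on }\Gamma,\\
\alpha\lambda_1\bar u+\phi=e_1,\quad e_1(\bar u-b_1(\bar y))=0\ \text{ in }\Omega,\\
\alpha\lambda_2\bar v+\phi=e_2,\quad e_2(\bar v-b_2(\bar y))=0\ \text{ on }\Gamma .
\end{gather*}
The functions $\bar y,\bar u,\phi,e_1$ are Lipschitz continuous on $\Ob$, the functions $\bar v,e_2$ are Lipschitz continuous on $\Gamma$, and $\bar y,\phi\in W^{2,s}(\Omega)$ for all $s<\infty$. One has $\alpha=1$ unless both constraints are active everywhere and the problem $A\phi=F_{1y}(\bar y)\phi$, $\partial_{\nu_A}\phi=F_{2y}(\bar y)\phi$ has a positive solution.
\end{theorem}

The main task is to bound $y_k$ uniformly in $k$. This takes four lemmas, of which the first three concern an autonomous problem in $D_1$.

Let $N\ge3$. A \emph{model solution} is a bounded function $w\in H^1(D_1)\cap C^\infty(D_1\cup\Sigma_1)$ such that, for all $\xi\in X_1$,
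\begin{align}
\fa(w,\xi)&=\int\Phi(w)\xi\,dm,\label{meq}\\
\int\Phi'(w)\xi^2\,dm&\le\fa(\xi,\xi).\label{mst}
\end{align}
Here $\Phi=\Phi_1$ in $D_1$ and $\Phi=\Phi_2$ on $\Sigma_1$. The functions $\Phi_i:\R\to[0,\infty)$ are smooth, convex and nondecreasing, and $\Phi_2=0$ if $D_1$ is a ball. The coefficients are smooth, $a$ is symmetric, and
\[
a(0)=I,\qquad \|a-I\|_{C^2}+\|m_1-1\|_{C^2}+\|m_2-1\|_{C^2}\le\varepsilon_0,
\]
where the small number $\varepsilon_0=\varepsilon_0(N)$ is fixed in the course of the proofs. The class of model solutions is invariant under addition of constants and under $w\mapsto w(r\,\cdot)$ for $r\le1$. The latter multiplies $\Phi_i$ by $r^{3-i}$.

We write $\int_{(1)}$ and $\int_{(2)}$ for Lebesgue integrals over $D_1$ and $\Sigma_1$, and
\[
\omega(w,r)=\avg_{D_r}|w-\avg_{D_r}w| .
\]
In Lemmas~\ref{energy}--\ref{decay} all constants depend only on $N$.

\begin{lemma}\label{energy}
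If $w$ is a model solution with $\inf_{D_{3/4}}w=0$, then
\begin{equation}\label{en1}
\int_{D_{1/4}}|\nabla w|^2dx+\int_{B_{1/4}}w\Phi(w)\,dm\le C\omega(w,1)^2 .
\end{equation}
Consequently every model solution satisfies
\begin{equation}\label{en2}
r^{2-N}\int_{D_{r/4}}|\nabla w|^2dx\le C\omega(w,r)^2\qquad(0<r\le1).
\end{equation}
\end{lemma}

\begin{proof}
The even extension of $w$ is a supersolution. The local maximum principle for $(\avg_{D_1}w-w)^+$ gives $\avg_{D_1}w\le C\omega(w,1)$. Hence $\int_{D_{3/4}}w\,dx\le C\omega(w,1)$.

Take $\zeta\in C_c^\infty(B_{1/2})$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_{1/4}$, and set
\[
\eta=\zeta^{(N+2)/2},\qquad E=\fa(w\eta,w\eta),\qquad Y=\int w^2(\eta^2+|\nabla\eta|^2)\,dx .
\]
By the trace inequality, for every $\delta>0$,
\begin{equation}\label{trace}
\int w^2\eta^2\,dm\le\delta E+C_\delta Y .
\end{equation}

\emph{Step 1.} We claim that, for some $\varepsilon=\varepsilon(N)\in(0,1)$,
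\begin{equation}\label{gain}
\int\Phi'(\varepsilon w)w^2\eta^2\,dm\le\tfrac12E+CY .
\end{equation}
Let $\rho<1/16$, and let $x\in\overline D_{1/2}$ if $i=1$ and $x\in\overline\Sigma_{1/2}$ if $i=2$. Inserting a cutoff function of $B_\rho(x)$ in \eqref{mst} gives
\begin{equation}\label{infb}
\Phi_i'\big(\inf_{B_\rho(x)}w\big)\le C_*\rho^{\,i-3}.
\end{equation}
For $t>0$ put $w_t=\min\{(w-t)^+,t\}$ and $K=\Phi_i'(4\varepsilon t)$. Suppose first that $K>512C_*$, and define $\rho<1/16$ by $K=2C_*\rho^{\,i-3}$. By \eqref{infb} and the monotonicity of $\Phi_i'$, we have $\inf_{B_\rho(x)}w<4\varepsilon t$ for every $x$ as above. Since $B_{4\rho}(x)\subset B_{3/4}$, the weak Harnack inequality gives $\avg_{B_\rho(x)}w\le C\varepsilon t$.

Let $0<\kappa<N^{-1/2}$, and tile the space or half-space by cubes $Q$ of side $\kappa\rho$. For $i=1$ keep the cubes that meet $\operatorname{supp}\eta$. For $i=2$ keep those that meet $\Sigma_1\cap\operatorname{supp}\eta$. Each of them lies in one of the balls above. Thus $\avg_Qw\le C\varepsilon\kappa^{-N}t\le t/2$ if $\varepsilon$ is a small enough multiple of $\kappa^N$. Then $\eta w_t$ vanishes on at least half of $Q$, and the Poincar\'e and trace inequalities give
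\[
\int_{(i)}\mathbf 1_Q(\eta w_t)^2\le C(\kappa\rho)^{3-i}\int_Q|\nabla(\eta w_t)|^2dx .
\]
Summing over the cubes, we find
\[
\Phi_i'(4\varepsilon t)\int_{(i)}(\eta w_t)^2\le C\kappa\int|\nabla(\eta w_t)|^2dx+512C_*\int_{(i)}(\eta w_t)^2 ,
\]
with $C$ independent of $\kappa$. This inequality is trivially true when $K\le512C_*$, so it holds for all $t>0$.

On $\{2t<w\le4t\}$ we have $\Phi_i'(\varepsilon w)w^2\le16\,\Phi_i'(4\varepsilon t)w_t^2$. Sum over $t=2^j$, $j\in\mathbb Z$, and use $\sum w_t^2\le w^2$ and $\sum|\nabla w_t|^2\le|\nabla w|^2$. The left-hand side of \eqref{gain} is then at most $C\kappa(E+Y)+C\int w^2\eta^2dm$. Choosing $\kappa$ small and applying \eqref{trace} proves \eqref{gain}.

\emph{Step 2.} By convexity, $\Phi(w)\le\Phi(0)+\varepsilon w\Phi'(\varepsilon w)+(1-\varepsilon)w\Phi'(w)$ where $w\ge0$. Test \eqref{meq} with $w\eta^2$, and use \eqref{gain} and \eqref{mst}:
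\begin{align}
E&=\int w\Phi(w)\eta^2dm+\int w^2a\nabla\eta\cdot\nabla\eta\,dx\label{Eid}\\
&\le\int\Phi(0)w\eta^2dm+\frac\varepsilon2E+(1-\varepsilon)E+CY.\notag
\end{align}
Testing \eqref{meq} with $\eta^2$ gives $\Phi_1(0)+\Phi_2(0)\le C\fa(w,\eta^2)\le C(E+Y)^{1/2}$. Together with \eqref{trace}, this yields
\[
E\le C(E+Y)^{1/2}(\delta E+C_\delta Y)^{1/2}+CY .
\]
Taking $\delta$ small, we get $E\le CY$. By the H\"older and Sobolev inequalities,
\[
Y\le C\int w^2\zeta^Ndx\le C\|w\eta\|_{L^{2N/(N-2)}}^{2N/(N+2)}\|w\|_{L^1(D_{1/2})}^{4/(N+2)}\le CE^{N/(N+2)}\omega(w,1)^{4/(N+2)} .
\]
Hence $E\le C\omega(w,1)^2$, and \eqref{en1} follows from \eqref{Eid}. Scaling gives \eqref{en2}.
\end{proof}

For a model solution $w$, put
\[
c=x\cdot\nabla w,\qquad W(r)=\int_0^r\omega(w,\rho)^2\,\frac{d\rho}\rho .
\]
The integral is finite because $w$ is smooth at the origin. The restrictions on $N$ enter only through the next lemma.

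\begin{lemma}\label{radial}
Let $w$ be a model solution. If $N\le5$, or if $N\le9$ and $\Phi_2=0$, then
\[
\int_{D_{1/8}}c^2|x|^{-N}dx\le C\omega(w,1)^2+C\varepsilon_0W(1).
\]
\end{lemma}

\begin{proof}
Normalize $w$ by $\inf_{D_{3/4}}w=0$. A dot denotes the operator $x\cdot\nabla$ applied to a coefficient. Differentiating the equation of $w(r\,\cdot)$ at $r=1$ gives
\begin{equation}\label{lin}
\fa(c,\xi)-\int\Phi'(w)c\,\xi\,dm=-\int\dot a\nabla w\cdot\nabla\xi\,dx+\sum_i\int_{(i)}\big((3-i)m_i+\dot m_i\big)\Phi_i(w)\xi .
\end{equation}
Since $w$ is smooth, \eqref{meq} and \eqref{lin} hold for all $\xi\in W^{1,1}(D_1)$ that vanish near $\partial B_1$.

Let $\eta=|x|^{(2-N)/2}\zeta$, where now $\zeta\in C_c^\infty(B_{1/4})$ equals $1$ on $B_{1/8}$. As $c=O(|x|)$, we have $c\eta\in X_1$ and $c\eta^2\in W^{1,1}$. By hypothesis we can fix $s>(N-2)/4$ such that $s<3-i$ for each $i$ with $\Phi_i\not\equiv0$. Apply \eqref{mst} to $c\eta$, and use
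\[
\fa(c\eta,c\eta)=\fa(c,c\eta^2)+\int c^2a\nabla\eta\cdot\nabla\eta\,dx
\]
together with \eqref{lin} for $\xi=c\eta^2$. Adding $s$ times \eqref{meq} with the same $\xi$, we obtain
\begin{equation}\label{three}
0\le\int c^2a\nabla\eta\cdot\nabla\eta\,dx+\int S\nabla w\cdot\nabla(c\eta^2)\,dx+\sum_i\int_{(i)}n_i\Phi_i(w)c\eta^2,
\end{equation}
where $S=sa-\dot a$ and $n_i=(3-i-s)m_i+\dot m_i$.

The field $\eta^2x$ is tangent to $\Sigma_1$ and is $O(|x|^{3-N})$. The following integrations by parts therefore produce no terms on $\Sigma_1$ or at the origin. Let $\Psi_i(t)=\int_0^t\Phi_i$, so that $0\le\Psi_i(w)\le w\Phi_i(w)$ in $B_{1/4}$. Then
\[
\int_{(i)}n_i\Phi_i(w)c\eta^2=-\int_{(i)}\Psi_i(w)\dv(n_i\eta^2x),
\]
with the tangential divergence for $i=2$. In $B_{1/8}$ this divergence equals $((3-i)n_i+\dot n_i)|x|^{2-N}$, which is nonnegative if $\Phi_i\not\equiv0$ and $\varepsilon_0$ is small. By \eqref{en1}, the sum in \eqref{three} is thus at most $C\omega(w,1)^2$.

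Since $S$ is symmetric, the middle term of \eqref{three} equals
\[
\int\Big[\big(\eta^2-\tfrac12\dv(\eta^2x)\big)S\nabla w\cdot\nabla w-\tfrac12\eta^2\dot S\nabla w\cdot\nabla w+c\,S\nabla w\cdot\nabla(\eta^2)\Big]dx .
\]
In $B_{1/8}$ we have $\dv(\eta^2x)=2\eta^2$ and $|a-I|+|S-sI|+|\dot S|\le C\varepsilon_0|x|$. Outside $B_{1/8}$ we use \eqref{en1}. Then \eqref{three} becomes
\[
(N-2)\Big(s-\frac{N-2}4\Big)\int_{D_{1/8}}c^2|x|^{-N}dx\le C\omega(w,1)^2+C\varepsilon_0\int_{D_{1/8}}|x|^{2-N}|\nabla w|^2dx .
\]
Integrating \eqref{en2} against $dr/r$ over $(0,1)$ bounds the last integral by $CW(1)$.
\end{proof}

\begin{lemma}\label{decay}
Suppose that
\begin{equation}\label{cases}
N\le5,\qquad\text{or}\quad N\le9\text{ and }\Phi_2=0,\qquad\text{or}\quad\Phi_1=\Phi_2=0 .
\end{equation}
There is $\beta=\beta(N)>0$ such that model solutions satisfy $\omega(w,r)\le Cr^\beta\omega(w,1)$ for $0<r\le1$.
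\end{lemma}

\begin{proof}
Write $\omega(r)=\omega(w,r)$, and note that
\begin{equation}\label{doub}
\omega(\rho)\le2(r/\rho)^N\omega(r)\qquad(\rho\le r).
\end{equation}
Let $q(\rho)=\rho^{2-N}\int_{B_\rho}\Phi(w)\,dm$. For $\rho\le1/16$, test \eqref{meq} with a nonnegative radial cutoff that equals $1$ on $B_\rho$ and is supported in $B_{2\rho}$. With \eqref{en2}, this gives
\[
q(\rho)^2\le C\int_{D_{2\rho}\setminus D_\rho}c^2|x|^{-N}dx+C\varepsilon_0^2\,\omega(8\rho)^2 .
\]
By Lemma~\ref{radial},
\begin{equation}\label{qint}
\int_0^{1/16}q(\rho)^2\,\frac{d\rho}\rho\le C\omega(1)^2+C\varepsilon_0W(1).
\end{equation}
In the last case of \eqref{cases}, $q=0$ and \eqref{qint} is trivial.

In $B_\rho$, split the even extension of $w$ as $w'+w''$, where $w'$ solves the homogeneous equation and $w''\in H^1_0(B_\rho)$. The right-hand side of the equation for $w''$ is a measure of mass at most $2\rho^{N-2}q(\rho)$. By duality, $\avg_{B_\rho}|w''|\le Cq(\rho)$. The De Giorgi H\"older estimate for $w'$ then gives $\theta=\theta(N)\in(0,1)$ with
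\[
\omega(\theta\rho)\le\tfrac12\omega(\rho)+Cq(\rho).
\]
Square this and integrate against $d\rho/\rho$ over $(0,1/16)$. Using \eqref{doub} and \eqref{qint}, we obtain
\[
W(1)\le W(\theta/16)+C\omega(1)^2\le\big(\tfrac12+C\varepsilon_0\big)W(1)+C\omega(1)^2 .
\]
For small $\varepsilon_0$ this gives $W(1)\le C'\omega(1)^2$. By scaling, $W(r)\le C'\omega(r)^2=C'rW'(r)$ for all $r\le1$. Hence $W(r)\le r^{1/C'}W(1)$. Since $\omega(r/2)^2\le CW(r)$ by \eqref{doub}, the assertion follows.
\end{proof}

The last lemma passes to reactions that depend on $x$ and to a merely bounded forcing term. In the application, the forcing term accounts for the inactive set.

\begin{lemma}\label{apriori}
Assume (A1) and $N\ge3$. Let $y\in H^1(\Omega)\cap C(\Ob)$, $M=1+\max|y|$ and $C_1\ge1$. Let $\Phi_1$ on $\Ob\times\R$ and $\Phi_2$ on $\Gamma\times\R$ be continuous and nonnegative, and convex and nondecreasing in the second variable. Assume \eqref{cases} and
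\begin{equation}\label{h1}
\Phi_i(x',t)\le\Phi_i(x,t+C_1M|x-x'|)+C_1M\qquad(t\le M).
\end{equation}
Let $h,V\in L^\infty(m)$, where $|h|\le C_1M$ and $V(x)$ is a subgradient of $\Phi(x,\cdot)$ at $y(x)$. Suppose that
\begin{equation}\label{h2}
\fa(y,\xi)=\int(\Phi(x,y)+h)\xi\,dm\qquad\text{for }\xi\in H^1(\Omega),
\end{equation}
and that some $P\in H^1(\Omega)\cap C(\Ob)$, positive on $\Ob$, satisfies
\begin{equation}\label{h3}
\fa(P,\xi)\ge\int(V-C_1)P\xi\,dm\qquad\text{for }0\le\xi\in H^1(\Omega).
\end{equation}
Then $M\le C(1+\|y\|_{L^1(\Omega)})$, where $C$ depends only on $\Omega$, $a$ and $C_1$.
\end{lemma}

\begin{proof}
Around each $x_0\in\Ob$ choose coordinates in which $x_0$ is the origin and $a(0)=I$. We take them affine if $x_0\in\Omega$, and flattening $\Gamma$ if $x_0\in\Gamma$. The normalization of $a$ is possible because a dilation by a factor $t$ multiplies the transformed matrix by $t^{N-2}$. The charts can be chosen with a common bi-Lipschitz constant and uniform bounds on their derivatives. We consider radii $r\le r_0$ for which $D_{4r}$ corresponds to a subset of $\Omega$. Here $r_0$ is small and depends only on $\Omega,a,C_1$.

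\emph{Step 1: a stable comparison function.} Let $\chi\in X_r$ solve $\fa(\chi,\xi)=5C_1M\int\xi\,dm$ for all $\xi\in X_r$. By scaling and the maximum principle, $0\le\chi\le CMr$. Fix $C_2$ so that $\delta=C_2Mr$ bounds both $\chi$ and $C_1M|x-x_0|$ on $D_r$. We take $r_0$ so small that $5\delta\le M$. Mollifying a translate of $\Phi_i(x_0,\cdot)$ gives smooth, convex, nondecreasing functions $\Phi_i^0$ with
\[
\Phi_i(x_0,t-3\delta)\le\Phi^0_i(t)\le\Phi_i(x_0,t-2\delta).
\]
If $x_0\in\Omega$, we put $\Phi_2^0=0$. By \eqref{h1},
\[
\Phi^0(y+\chi)\le\Phi(x_0,y-\delta)\le\Phi(x,y)+C_1M .
\]
So, by \eqref{h2}, $y+\chi$ is a supersolution of the problem
\begin{equation}\label{frozen}
w-y\in X_r,\qquad\fa(w,\xi)=\int\Phi^0(w)\xi\,dm\quad\text{for }\xi\in X_r .
\end{equation}
Monotone iteration, started from the solution with zero right-hand side, gives a solution $w$ of \eqref{frozen} that lies below every bounded supersolution with the same values on $\partial B_r$. In particular
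\begin{equation}\label{wb}
-M\le w\le y+\delta .
\end{equation}
By elliptic regularity, $w$ is smooth in $D_r\cup\Sigma_r$.

This minimal solution is stable, by a classical argument (cf.\ \cite{CR,BV}). Suppose that the minimum of $\fa(\xi,\xi)-\int(\Phi^0)'(w)\xi^2dm$ over $\xi\in X_r$ with $\int\xi^2dm=1$ were a number $-\gamma<0$. It is attained at a bounded $\xi_0\ge0$. For small $t>0$, Taylor's formula gives
\[
\Phi^0(w)-t(\Phi^0)'(w)\xi_0+t\gamma\xi_0\ge\Phi^0(w-t\xi_0).
\]
Then $w-t\xi_0$ is a supersolution of \eqref{frozen}, which contradicts minimality.

For small $r_0$ it follows that $w(r\,\cdot)$ is a model solution, with weights $m_i(r\,\cdot)/m_i(0)$ and nonlinearities $r^{3-i}m_i(0)\Phi_i^0$.

\emph{Step 2: the distance from $y$ to $w$.} Put $U=y-w-\chi+5\delta$. By \eqref{wb},
\[
|y-w|\le y-w+4\delta\le U\le3M .
\]
By \eqref{h1}, $\Phi^0(w)\ge\Phi(x,w-4\delta)-C_1M$. By convexity and $V\ge0$,
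\[
\Phi(x,y)-\Phi(x,w-4\delta)\le V(y-w+4\delta)\le VU .
\]
Therefore, for $0\le\xi\in X_r$,
\[
\fa(U,\xi)\le\int(VU-3C_1M)\xi\,dm\le\int(V-C_1)U\xi\,dm .
\]
Let $t=5\delta/\inf_{D_r}P$. Since $U=5\delta$ on $\partial B_r$, the bounded function $\psi=(U-tP)^+$ belongs to $X_r$. Use the last inequality with $\xi=\psi$, and \eqref{h3} with $\xi=\psi$ and $\xi=\psi^2/P$. This gives
\[
\fa(\psi,\psi)\le\int(V-C_1)\psi^2dm\le\fa(P,\psi^2/P)=\fa(\psi,\psi)-\int P^2a\nabla\frac\psi P\cdot\nabla\frac\psi P\,dx .
\]
So $\psi/P$ is constant, and hence zero. Thus $U\le tP$. Since $V\ge0$, inequality \eqref{harnack} applies to $P$, with a constant independent of $V$. We conclude that
\begin{equation}\label{close}
\avg_{D_r}|y-w|\le5\delta\,\frac{\avg_{D_r}P}{\inf_{D_r}P}\le CMr .
\end{equation}

\emph{Step 3: iteration.} By Lemma~\ref{decay} and \eqref{close}, there is $\theta=\theta(N)\in(0,1)$ such that $\omega(y,\theta r)\le\frac12\omega(y,r)+CMr$ for all radii under consideration. Hence $\sum_{j\ge0}\omega(y,\theta^jr)\le2\omega(y,r)+CMr$. Summing the differences of consecutive means gives
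\begin{equation}\label{means}
\avg_{D_s}|y|\le C\avg_{D_r}|y|+CMr\qquad(0<s\le r).
\end{equation}

Fix a small $\rho>0$. Let $x\in\Omega$ and $d=\operatorname{dist}(x,\Gamma)$. Apply \eqref{means} at $x$, with $s\to0$ and $r$ a small fixed multiple of $d'=\min\{d,\rho\}$. This gives $|y(x)|\le C\avg_{B_{d'}(x)}|y|+CM\rho$. If $d$ is below a small fixed multiple of $\rho$, then $B_d(x)$ lies in a half-ball $D_{Cd}\subset D_\rho$ of the chart at a nearest boundary point, and we apply \eqref{means} there with $s=Cd$ and $r=\rho$. Otherwise $d'$ is comparable to $\rho$. In both cases
\[
|y(x)|\le C\rho^{-N}\|y\|_{L^1(\Omega)}+CM\rho ,
\]
with $C$ independent of $\rho$. Choosing $\rho$ with $C\rho\le1/2$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{main}}]
Let $(y_k,z_k)$ and $(\alpha,\phi,e)$ be as in Proposition~\ref{FJ}, and put $M=1+\max|y_k|$. Nonlinearities without arguments are evaluated at $(x,y_k(x))$. All constants below are independent of $k$.

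\emph{Step 1: a positive supersolution.} By \eqref{stat}, $b^k_ye-f^k_y\phi=F^k_ye+\alpha\lambda f^k_yz_k$. From \eqref{tr1}, \eqref{proj} and $z_k\ge b^k$ we get
\[
f^k_yz_k\ge-CM,\qquad (F^k_y)^-e\le(F^k_y)^-\big(\alpha\lambda(b^k)^++\phi^+\big)\le\alpha CM+C\phi^+ .
\]
Also $|g|\le CM$. So \eqref{adj} implies, for $\xi\ge0$,
\begin{equation}\label{adjineq}
\fa(\phi,\xi)+\int_\Omega a_0\phi\xi\,dx\ge\int\big((F^k_y)^+e-C_3\phi^+-\alpha C_3M\big)\xi\,dm .
\end{equation}
Let $\chi_0\ge0$ be the bounded solution of $A\chi_0=1$, $\partial_{\nu_A}\chi_0=1$. The function $\xi=(\phi+\alpha C_3M\chi_0)^-$ vanishes where $\phi>0$. Inserting it in \eqref{adjineq} gives $\fa(\xi,\xi)+\int_\Omega a_0\xi^2dx\le0$, so $\xi=0$. Define
\[
P=\phi+\alpha C_4M,\qquad C_4=1+C_3\max\chi_0 .
\]
Then $P\ge\alpha M$ and $P\ge\phi^+$. Moreover $P>0$ on $\Ob$, which for $\alpha=0$ is part of Proposition~\ref{FJ}. By \eqref{adjineq},
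\begin{equation}\label{Pineq}
\fa(P,\xi)\ge\int\big((F^k_y)^+e-CP\big)\xi\,dm\qquad(\xi\ge0).
\end{equation}

\emph{Step 2: the uniform bound.} If $N=2$, then $M\le C$ by Lemma~\ref{lower} and (E1). Let $N\ge3$. Put $K=C_5M$, where $C_5$ exceeds $C_4/\lambda_1$, $C_4/\lambda_2$ and $\sup_{t\le t_0}F^k$. Define
\[
\Phi(x,t)=(F^k(x,t)-K)^+,\qquad V=F^k_y\,\mathbf 1_{\{F^k>K\}} .
\]
The function $\Phi(x,\cdot)$ vanishes for $t\le t_0$, and is convex and nondecreasing on $\R$. Also $V(x)$ is a subgradient of it at $y_k(x)$, and \eqref{h1} follows from \eqref{tr2}. If $F_i$ grows at most linearly, we enlarge $C_5$ so that $F_i^k(x,y_k)\le K$ everywhere, and replace $\Phi_i$ by $0$. This preserves the properties just listed, and \eqref{cases} now holds.

Where $F^k>K$ we have $y_k>t_0$, so $b^k\ge K$ and $e\ge\alpha\lambda K+\phi\ge P$. Thus $(F^k_y)^+e\ge VP$, and \eqref{Pineq} gives \eqref{h3}. Next, $\phi\ge-\alpha\lambda K$, so \eqref{proj} and \eqref{tr1} give
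\[
-CM\le F^k\le z_k-f^k\le\max\{F^k,CM\}.
\]
Hence $h=z_k-f^k-\mathbf 1_\Omega\,a_0y_k-\Phi(x,y_k)$ satisfies $|h|\le CM$, and the state equation is \eqref{h2}. Lemmas~\ref{apriori} and~\ref{lower} show that $M\le C$.

\emph{Step 3: removal of the truncation.} By Step 2 and Lemma~\ref{conv}, all $y_k$ and $\bar y$ take values in a fixed interval $[-t_R,C]$. For large $k$, the truncated data agree with the original data on this interval. Then $(y_k,z_k)$ is admissible for (P), and $(\bar y,\bar z)$ is feasible for (P$_k$). Therefore
\[
J(y_k,z_k)+\int_\Omega\vartheta(y_k-\bar y)\,dx\le J(\bar y,\bar z)\le J(y_k,z_k),
\]
and so $(y_k,z_k)=(\bar y,\bar z)$. Since $\vartheta'(0)=0$, Proposition~\ref{FJ} gives the optimality system and the assertion about $\alpha$.

\emph{Step 4: Lipschitz continuity.} We conclude along the lines of \cite{RT07,NTGH}. Let $s>N$. The space $W^{1,s}(\Omega)$ contains $\bar y$ and $\phi$, and is closed under products, maxima and composition with $C^1$ functions of $(x,t)$. Extend $b_2$ and $L_2$ to $C^2$ functions on $\Ob\times\R$. By \eqref{proj}, both $\bar v$ and $\alpha L_{2y}+b_{2y}e_2$ are traces of functions in $W^{1,s}(\Omega)$. The interior right-hand sides of the state and adjoint equations are bounded. By (E2), $\bar y,\phi\in W^{2,s}(\Omega)\subset C^1(\Ob)$. Formula \eqref{proj} now shows that $\bar u,\bar v,e_1,e_2$ are Lipschitz continuous.
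\end{proof}

\begin{remark}
Under \eqref{sign} the linearized problem in Theorem~\ref{main} has only the zero solution, so $\alpha=1$. In general $\alpha=0$ cannot be avoided. Take $A=-\Delta+1$, $f=0$, $b_1=y+y^2$, $b_2=0$, $L_1=\frac12(y-1)^2$ and $L_2=0$. Testing \eqref{weak} with $1$ shows that $y=0$ is the only admissible state. With $\alpha=1$, the adjoint equation would be $-\Delta\phi=-1$, $\partial_\nu\phi=0$, which has no solution.
\end{remark}

\section{Unbounded optimal solutions for $N\ge10$}\label{sec4}

We now show that the classical singular solution of the Gelfand equation \cite{JL,BV} is an optimal state for a whole half-line of targets.

\begin{theorem}\label{counter}
Let $N\ge10$, $\Omega=B_1$ and $y_\Gamma\in\R$. Consider the problem of minimizing
\[
\frac12\int_\Omega u^2dx+\frac12\int_\Gamma\big((y-y_\Gamma)^2+v^2\big)d\sigma
\]
subject to
\[
-\Delta y+y=u\ge y+2(N-2)e^y\ \text{ in }\Omega,\qquad\partial_\nu y=v\ge-3\ \text{ on }\Gamma .
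\]
This problem is strictly convex, satisfies (A1)--(A4) with constant $F_2$, and has a smooth admissible point at which both inequalities are uniformly strict. There is $y_*(N)$ such that, for every $y_\Gamma\ge y_*(N)$, its unique minimizer is
\[
\bar y=-2\log|x|,\qquad\bar u=\frac{2(N-2)}{|x|^2}-2\log|x|,\qquad\bar v=-2 .
\]
\end{theorem}

\begin{proof}
The assumptions and strict convexity are clear. The state $y=-|x|^2$ has $u=y+2N\ge b_1(y)+4$ and $v=-2$, so it is a Slater point. Put $\mu=2(N-2)$ and $r=|x|$. Since $-\Delta\bar y=\mu r^{-2}=\mu e^{\bar y}\in L^2(\Omega)$, the triple $(\bar y,\bar u,\bar v)$ is admissible.

By Lemma~\ref{lower} and strict convexity there is a unique minimizer $(y,u,v)$. By rotation invariance it is radial. As a function of $r$, $y$ is in $H^2(\rho,1)$ for every $\rho>0$, and $v=y'(1)$. The difference $d=y-\bar y$ satisfies
\begin{equation}\label{dineq}
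-\Delta d\ge\mu(e^y-e^{\bar y})\ge\mu r^{-2}d .
\end{equation}
Because $N\ge10$, the number
\[
\gamma=\tfrac12\Big(N-2-\sqrt{(N-2)(N-10)}\Big)
\]
is real. It satisfies $\gamma(N-2-\gamma)=\mu$, $0<\gamma\le4$ and $N-1-2\gamma\ge1$. For $U=r^\gamma d$, inequality \eqref{dineq} says that $r^{N-1-2\gamma}U'$ is nonincreasing on $(0,1]$.

Suppose that $U'(r_1)>0$ for some $r_1$. Then $rU'$ has a positive lower bound on $(0,r_1)$, so $U\to-\infty$ and $y\to-\infty$ as $r\to0$. This contradicts Lemma~\ref{lower}. Hence $U'\le0$. Suppose next that $U(r_1)>0$ for some $r_1$. Then $y\ge U(r_1)r^{-\gamma}$ on $(0,r_1)$, which is incompatible with $b_1(y)\le u\in L^2(\Omega)$. Hence $U\le0$.

With $s=-y(1)=-U(1)\ge0$, we have shown that $-s\le U\le0$. Consequently
\[
u-\bar u\ge b_1'(\bar y)\,d\ge-s(1+\mu r^{-2})r^{-\gamma},\qquad v-\bar v=U'(1)+\gamma s\le\gamma s .
\]
Since $\bar u>0$ and $\bar v=-2$, convexity of the cost gives
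\[
J(y,u,v)-J(\bar y,\bar u,\bar v)\ge\sigma(\Gamma)\,s\,\big(y_\Gamma-y_*(N)\big),
\]
where
\[
y_*(N)=2\gamma+\int_0^1\bar u(r)(1+\mu r^{-2})r^{N-1-\gamma}\,dr .
\]
The integral is finite because $4+\gamma<N$. For $y_\Gamma\ge y_*(N)$, the triple $(\bar y,\bar u,\bar v)$ is therefore optimal, and by uniqueness it is the minimizer.
\end{proof}

\end{document}
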